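# A Short Proof of the Selection Rate Theorems for Delayed Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Dean, Rolf, Simchowitz and Hardt showed that a fairness constraint can lower the average score of the group it is meant to help. Their conclusions rest on two main theorems, which locate the utility-maximizing selection rate under demographic parity and under equal opportunity.

We prove both theorems, and their extension to general linear constraints, by one elementary argument: an optimal policy cannot turn away a jointly profitable pair of applicants, one from each group. The proof needs no multipliers, no derivatives and no concavity of the utility curve.

## 1 Introduction

A loan helps a borrower who repays it and hurts one who defaults. Whether a fairness rule benefits a group therefore depends on how far down the group's score distribution it pushes the bank to lend. Liu et al. [2018] determined this lending rate for two standard rules in their Theorems 6.1 and 6.2, and derived their findings on improvement and harm from it.

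The answer is a sign test. Take a candidate rate, find the marginal applicant in each group, and add their suitably weighted utilities. A positive sum means that the bank will lend more, and a negative sum means that it will lend less. The original proof identifies this sum with a one-sided derivative of a concave function.

We show that the function can be left out. If the sum is positive, then any two applicants at or above the margin, one from each group, can be added in proportions that respect the constraint and earn a profit. An optimal policy must therefore have run out of such applicants in one of the groups. That group is already past the candidate rate, and the constraint carries the other group with it.

### 1.1 Contributions

The theorems are due to Liu et al. Our contribution is the proof in Sections 4 and 5, which treats both criteria at once and uses no result from their paper. The two proofs compare as follows.

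| Ingredient in Liu et al. | Counterpart here |
|---|---|
| Parametrization of thresholds (Lemmas 5.1, 6.1) | One paragraph in Section 2.1 |
| Threshold optimality by normal cones and KKT conditions (Lemma 5.2, Proposition 5.2) | A classical swap (Lemma 4.1) |
| One-sided derivatives of the threshold map (Lemma 5.3) | Not needed |
| Concavity in the selection rate (Proposition 5.3) | Not needed |
| Derivatives and concavity in the true positive rate (Lemma B.1) | Not needed |
| First-order conditions, once for each criterion | The pair argument above |

### 1.2 Related work

The swap in Lemma 4.1 is the standard exchange argument for the fractional knapsack problem [Dantzig, 1957], and its conclusion is a form of the lemma of Neyman and Pearson [1933]. Corbett-Davies et al. [2017] used such a swap to show that optimal fair rules are group-specific thresholds when risk has a positive density.

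The closest precedent we know for the argument across groups is Proposition 1 of Mouzannar et al. [2019]. For demographic parity with two score values, they compare policies directly and find that the sign of a weighted sum of two utilities decides the optimum.

Other treatments describe the optimal classifier by a two-stage optimization [Ben-Porat et al., 2019] or by the generalized Neyman–Pearson lemma [Zeng et al., 2024]. In the present setting, the Neyman–Pearson inequality at a candidate threshold gives the sign test with weak inequalities, and a perturbation in both groups then makes them strict. Our observation is that this perturbation yields the whole test when it is applied to an optimal policy instead of the candidate.

## 2 Problem Setting

We use the model of Liu et al. Groups $\mathsf A$ and $\mathsf B$ have population shares $g_{\mathsf A},g_{\mathsf B}\ge0$ summing to one. Scores lie in $[C]=\{1,\dots,C\}$, and group $j$ has score distribution $\pi_j$. Selecting someone with score $x$ is worth $u(x)$ to the institution.

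A *policy* $\tau=(\tau_{\mathsf A},\tau_{\mathsf B})$ gives selection probabilities $\tau_j(x)\in[0,1]$. Scores of probability zero affect nothing, so we define $\tau_j$ only on the support of $\pi_j$. Given weights $w_j:[C]\to(0,\infty)$, the *utility*, *selection rate* and *level* are
$$
\mathcal U(\tau)=\sum_{j,x} g_j\,u(x)\pi_j(x)\tau_j(x),\qquad
r_j(\tau_j)=\sum_x\pi_j(x)\tau_j(x),\qquad
L_j(\tau_j)=\sum_x w_j(x)\pi_j(x)\tau_j(x).
$$

**Assumption 1 (Monotonicity).** Throughout, $u/w_j$ is non-decreasing for both groups. Hence so is
$$
h_j(x):=g_j\,\frac{u(x)}{w_j(x)} .
$$

### 2.1 Thresholds and Quantiles

Call $\tau_j$ a *threshold policy* if it equals $1$ above some score and $0$ below that score. Start from the zero policy and increase the coordinates to $1$ one at a time, from the highest score down. This path visits every threshold policy, and along it both $r_j$ and $L_j$ grow continuously and strictly. So there is exactly one threshold policy $\sigma_j^\beta$ of each rate $\beta\in[0,1]$, and its level
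$$
T_j(\beta):=L_j(\sigma_j^\beta)
$$
is continuous and strictly increasing, with $T_j(0)=0$.

The upper quantiles are
$$
\begin{aligned}
Q_j(\beta)&=\max\{c\in[C]:\pi_j(x\ge c)>\beta\} &&\text{for }\beta<1,\\
Q_j^+(\beta)&=\max\{c\in[C]:\pi_j(x\ge c)\ge\beta\} &&\text{for }\beta>0 .
\end{aligned}
$$
By these definitions,
$$
\pi_j\big(x\ge Q_j(\beta)\big)>\beta
\qquad\text{and}\qquad
\pi_j\big(x> Q_j^+(\beta)\big)<\beta. \tag{1}
$$

### 2.2 Decision Rules and Fairness Criteria

The constrained institution solves
$$
\max_\tau\ \mathcal U(\tau)\quad\text{subject to}\quad L_{\mathsf A}(\tau_{\mathsf A})=L_{\mathsf B}(\tau_{\mathsf B}). \tag{2}
$$
An *optimal policy* always means a solution of (2), and its level is the common value of the two sides of the constraint.

Demographic parity (`DemParity`) is the case $w_j\equiv1$. Equal opportunity (`EqOpt`) [Hardt et al., 2016] is the case $w_j=\rho/\langle\rho,\pi_j\rangle$, where $\rho(x)>0$ is the probability of success at score $x$. The level is then the true positive rate.

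The *transfer function* $G=T_{\mathsf B}^{-1}\circ T_{\mathsf A}$ matches threshold policies of equal level. Its domain is $I=\{\beta\in[0,1]:T_{\mathsf A}(\beta)\le T_{\mathsf B}(1)\}$. Both criteria have $T_j(1)=1$, so for them $I=[0,1]$ and $G(1)=1$. Restricting (2) to threshold policies gives
$$
\max_{\beta\in I}\ \mathcal U\big(\sigma_{\mathsf A}^{\beta},\sigma_{\mathsf B}^{G(\beta)}\big). \tag{3}
$$

**Example 2.1 (Credit scores).** In the lending example of Liu et al., $u=u_+\rho+u_-(1-\rho)$ with $u_-<0<u_+$. If $\rho$ is positive and strictly increasing, then $u$ and $u/\rho=u_+-u_-+u_-/\rho$ are strictly increasing. Assumption 1 then holds for both criteria.

## 3 Results

We first recall the best-known consequence of the main theorem. The theorem itself is stated and proved in Section 5, and the consequence is derived from it in Appendix A.

Suppose that selection changes a score $x$ by $\Delta(x)$ on average. The *outcome curve* of group $\mathsf A$ is $\beta\mapsto\sum_x\Delta(x)\pi_{\mathsf A}(x)\sigma_{\mathsf A}^\beta(x)$. The unconstrained rule `MaxUtil` selects the scores with $u>0$, at rates $\beta_j^{\mathrm{MU}}=\pi_j(u>0)$.

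Let $\beta_0$ be the largest rate at which the curve is nonnegative. Let $\overline\beta$ be the largest rate at which it is at least its value at $\beta_{\mathsf A}^{\mathrm{MU}}$. Rates above $\beta_0$ cause *active harm*, and rates above $\overline\beta$ cause *relative harm*.

**Corollary 3.1 (Either criterion can over-lend to a small group).** *Consider `DemParity` or `EqOpt`, and suppose that $\beta\ge\beta_{\mathsf A}^{\mathrm{MU}}$ and $G(\beta)<\beta_{\mathsf B}^{\mathrm{MU}}$. There is $g_0>0$ such that, whenever $g_{\mathsf A}<g_0$, every maximizer of (3) exceeds $\beta$. The criterion then causes active harm if $\beta=\beta_0$, and relative harm if $\beta=\overline\beta$.*

This combines Corollaries 3.3 and 3.4 of Liu et al.

## 4 Optimality of Threshold Policies

The whole proof uses one operation. To *raise* score $x$ in group $j$ by $\varepsilon$, add $\varepsilon/(w_j(x)\pi_j(x))$ to $\tau_j(x)$. This is possible for all small $\varepsilon>0$ when $\tau_j(x)<1$, and

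$$
\text{it changes } L_j \text{ by } \varepsilon \text{ and } \mathcal U \text{ by } \varepsilon\,h_j(x).
$$

*Lowering* is the reverse operation, and is possible when $\tau_j(x)>0$.

The following lemma serves only to convert levels into selection rates.

**Lemma 4.1 (Thresholds suffice).** *The level of any optimal policy is also the level of an optimal pair of threshold policies. If $h_{\mathsf A}$ is strictly increasing, then $\tau_{\mathsf A}$ is a threshold policy for every optimal $\tau$.*

*Proof.* If $\tau_j$ is not a threshold policy, there are scores $x>y$ with $\tau_j(x)<1$ and $\tau_j(y)>0$. Raise $x$ and lower $y$ by the same small $\varepsilon$. The level is unchanged, and the utility changes by $\varepsilon(h_j(x)-h_j(y))\ge0$. The gain is positive when $h_j$ is strictly increasing, which proves the second claim.

For the first claim, the optimal policies of the given level form a compact set. Choose one that maximizes $\sum_{j,x}x\,w_j(x)\pi_j(x)\tau_j(x)$. A swap would keep it in the set and increase this sum by $\varepsilon(x-y)$. So both of its components are threshold policies. ∎

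## 5 Proof of the Main Theorem

### 5.1 One Characterization for All Constraints

**Theorem 5.1 (Selection rates).** *The maximizers of (3) form an interval $[\beta^-,\beta^+]$. For every $\beta\in I$ at which the quantiles involved are defined,*
$$
\beta<\beta^-\quad\text{if}\quad h_{\mathsf A}\big(Q_{\mathsf A}(\beta)\big)+h_{\mathsf B}\big(Q_{\mathsf B}(G(\beta))\big)>0, \tag{4}
$$
$$
\beta>\beta^+\quad\text{if}\quad h_{\mathsf A}\big(Q^+_{\mathsf A}(\beta)\big)+h_{\mathsf B}\big(Q^+_{\mathsf B}(G(\beta))\big)<0. \tag{5}
$$
*If $w_{\mathsf A}$ is constant or $h_{\mathsf A}$ is strictly increasing, then $[\beta^-,\beta^+]$ is also the set of rates $r_{\mathsf A}(\tau_{\mathsf A})$ of all solutions of (2).*

*Proof.* **The interval.** The optimal policies form a nonempty compact convex set, and the level is linear. So their levels fill an interval $[t^-,t^+]$. Put $\beta^\pm=T_{\mathsf A}^{-1}(t^\pm)$. A pair of threshold policies is determined by its level, so by Lemma 4.1 the maximizers of (3) are exactly the points of $[\beta^-,\beta^+]$.

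Under either hypothesis of the last sentence, every optimal $\tau$ satisfies $L_{\mathsf A}(\tau_{\mathsf A})=T_{\mathsf A}(r_{\mathsf A}(\tau_{\mathsf A}))$. This is immediate for constant $w_{\mathsf A}$, and follows from Lemma 4.1 for strictly increasing $h_{\mathsf A}$. The last sentence follows.

**The sign test.** Write $\beta_{\mathsf A}=\beta$ and $\beta_{\mathsf B}=G(\beta)$, so that $T_j(\beta_j)=T_{\mathsf A}(\beta)$ for both groups. Let $\tau$ be any optimal policy.

For (4), put $c_j=Q_j(\beta_j)$. Suppose that each group has a score $x_j\ge c_j$ with $\tau_j(x_j)<1$. Raising both by the same small $\varepsilon$ preserves the constraint and gains at least $\varepsilon\,(h_{\mathsf A}(c_{\mathsf A})+h_{\mathsf B}(c_{\mathsf B}))>0$, which is impossible. So in some group $j$ we have $\tau_j(x)=1$ for all $x\ge c_j$. By (1),
$$
L_j(\tau_j)\ \ge\ T_j\big(\pi_j(x\ge c_j)\big)\ >\ T_j(\beta_j)=T_{\mathsf A}(\beta).
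$$
Taking $\tau$ of level $t^-$ gives $\beta^->\beta$.

For (5), put $c_j=Q_j^+(\beta_j)$. If each group had a score $x_j\le c_j$ with $\tau_j(x_j)>0$, lowering both would gain at least $-\varepsilon\,(h_{\mathsf A}(c_{\mathsf A})+h_{\mathsf B}(c_{\mathsf B}))>0$. So in some group $j$ we have $\tau_j(x)=0$ for all $x\le c_j$. By (1),
$$
L_j(\tau_j)\ \le\ T_j\big(\pi_j(x> c_j)\big)\ <\ T_j(\beta_j)=T_{\mathsf A}(\beta).
$$
Taking $\tau$ of level $t^+$ gives $\beta^+<\beta$. ∎

### 5.2 `DemParity`, `EqOpt` and General Constraints

Theorem 5.1 contains the original statements as special cases.

**Demographic parity.** With $w_j\equiv1$, the map $G$ is the identity and Assumption 1 says that $u$ is non-decreasing. The sum in (4) becomes $g_{\mathsf A}u(Q_{\mathsf A}(\beta))+g_{\mathsf B}u(Q_{\mathsf B}(\beta))$, and likewise in (5). This is Theorem 6.1 of Liu et al.

**Equal opportunity.** With $w_j=\rho/\langle\rho,\pi_j\rangle$ we obtain their Theorem 6.2, which concerns problem (2). They assume positive weights in their Lemma 6.1. They also assume that $u/\rho$ is increasing, and the proof of their Lemma 5.2 takes this in the strict sense. For $g_{\mathsf A}>0$, this makes $h_{\mathsf A}$ strictly increasing.

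Appendix B shows that the statement about (2) can fail if $u/\rho$ has ties or $g_{\mathsf A}=0$. The statement about (3) holds even then.

**General constraints.** Other positive weights give the extension to linear constraints noted at the end of their Section 6.

Two details of the printed statements need interpretation. First, their formula for $G$ has $T_{\mathsf A}^{-1}$ in place of $T_{\mathsf A}$, and we follow the description in words that accompanies it. Second, $\beta=1$ is excluded from (4) because $Q_j(1)$ does not exist, and $\beta=0$ is excluded from (5) because $0>\beta^+$ cannot hold.

## 6 Conclusion and Future Work

The selection rate theorems follow from changing a policy at two scores. A change across the groups gives the sign test, and a change within a group converts levels into rates. We have not revisited the shape of the outcome curve, soft constraints or measurement error, which Liu et al. also study. It would be interesting to find an equally short argument for criteria such as equalized odds, where each change must preserve two constraints.

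## A Proof of Corollary 3.1

Since $G(\beta)<1=G(1)$, we have $\beta<1$. So we may define
$$
a=(u/w_{\mathsf A})\big(Q_{\mathsf A}(\beta)\big),\qquad b=(u/w_{\mathsf B})\big(Q_{\mathsf B}(G(\beta))\big).
$$
Neither number depends on $g_{\mathsf A}$. By Assumption 1 and $\beta_{\mathsf B}^{\mathrm{MU}}>0$, the scores with $u>0$ form a nonempty tail $\{x\ge c\}$.

In group $\mathsf A$ this tail has mass at most $\beta$, so $Q_{\mathsf A}(\beta)<c$ and $a\le0$. In group $\mathsf B$ it has mass greater than $G(\beta)$, so $Q_{\mathsf B}(G(\beta))\ge c$ and $b>0$.

The sum in (4) equals $g_{\mathsf A}a+(1-g_{\mathsf A})b$, which is positive for $g_{\mathsf A}<g_0:=b/(b-a)$. Theorem 5.1 then gives $\beta^->\beta$. The claims about harm follow from the definitions of $\beta_0$ and $\overline\beta$. ∎

## B Why Strictness Is Needed for `EqOpt`

Take $C=3$, $g_{\mathsf A}=g_{\mathsf B}=\tfrac12$, and
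$$
\rho=(\tfrac14,\tfrac12,1),\quad u=(-1,\tfrac12,1),\quad
\pi_{\mathsf A}=(0,\tfrac23,\tfrac13),\quad \pi_{\mathsf B}=(\tfrac45,0,\tfrac15).
$$
Here $u/\rho=(-4,1,1)$ has a tie. In either group, fully selecting one score of the support contributes $\tfrac12$ to the level. We have
$$
h_{\mathsf A}(2)=h_{\mathsf A}(3)=\tfrac13,\qquad h_{\mathsf B}(3)=\tfrac15,\qquad h_{\mathsf B}(1)=-\tfrac45 .
$$
The best utility at level $t$ is therefore $\tfrac13t+\tfrac15\min(t,\tfrac12)-\tfrac45\max(t-\tfrac12,0)$, which peaks at $t=\tfrac12$. Selecting only score $2$ in $\mathsf A$ and only score $3$ in $\mathsf B$ is thus optimal, and has rate $\tfrac23$ in $\mathsf A$.

At $\beta=\tfrac12$ we have $G(\beta)=\tfrac25$, and the sum in (5) is $h_{\mathsf A}(2)+h_{\mathsf B}(1)=-\tfrac7{15}<0$. So the test holds at $\beta=\tfrac12$, yet a solution of (2) has a larger rate.

The same policy and the same $\beta$ give a counterexample for $g_{\mathsf A}=0$ and $u=(-1,0,1)$, where $u/\rho$ is strictly increasing.
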